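# Window Length Thresholds for Markov-Restricted Analysis of Non-Monotone Missing Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Lee et al. (2021) showed that, under $m$th-order Markov restrictions, the distribution of $K$ incompletely observed binary outcomes is identified by the observed data distributions on windows of $2m+2$ consecutive visits. We determine how far these windows can be shortened, for strictly positive laws and known sensitivity parameters. If every law must be identified, the shortest length is $2m+1$. If a null set of laws may be excluded, the shortest length that works for all $K$ is
$$w_m=m+2+\lfloor (m-1)\log_3 2\rfloor\approx 1.63\,m$$
for every $m$ other than 2 and 4. For those two orders it is $w_m$ or $w_m+1$. With windows shorter than $w_m$, all but at most $m6^m$ of the $K$ visit means are unidentified at almost every law. When the sensitivity parameters are zero and $K>m6^m$, so is their sum.

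## 1. Introduction

In the permutation model of Robins (1997), the chance of missing a visit may depend on earlier outcomes, recorded or not, and on the data recorded later. Scharfstein et al. (2022) built a sensitivity analysis around this model. It operates on a table with $3^K$ cells. Lee et al. (2021) limited all dependence to $m$ visits in each direction. This let them replace the large table by the marginal tables of $2m+2$ consecutive visits, whose size does not grow with $K$.

We ask how many consecutive visits must be tabulated together. A single missingness probability in their model involves $2m+1$ visits, which suggests that only one visit can be saved. We show that this is correct in the worst case. For almost every law, however, about $0.37m$ more visits can be dropped. Whether a visit inside the window is missed depends on outcomes that precede the window. The missingness indicators therefore act as proxies for those outcomes, and $d$ three-valued records can stand in for about $d\log_2 3$ binary outcomes.

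The length $w_m$ has a simple meaning. The missingness mechanism at an interior visit has $6^m$ parameters, and sliding a window of length $w$ by one visit supplies $2\cdot3^{w-1}$ new probabilities. The first length at which the second number exceeds the first is $w_m$. This count does not prove sufficiency. Nor does it prove necessity for the outcome distribution, which has only $2^m$ parameters per visit and might be identified even when the mechanism is not. We prove necessity for all $m$ (when $K>m6^m$) and sufficiency for all $m\notin\{2,4\}$.

The closest earlier result is the bound $2m+2$ of Lee et al. (2021). General identification results for missing data graphs, such as those of Nabi et al. (2020) and Saki and Faghihi (2026), take the whole observed data law as given. Generic identification from short windows has been studied for hidden Markov models by Allman et al. (2009), Huang et al. (2016) and Sharan et al. (2017). Their theorems concern time-homogeneous models and do not cover the structured, time-varying model considered here. We borrow their device of proving a generic rank statement at one convenient parameter value. Recovering a hidden variable by inverting a proxy matrix is also a familiar idea (Kuroki and Pearl, 2014). Our passage from finitely many solutions to a unique solution follows an argument of Gesmundo et al. (2025).

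Sections 2 and 3 give the notation and the model. Section 4 contains the identification results and Section 5 the lower bounds. Section 6 tabulates the window lengths, and Section 7 discusses what remains open. The longer proofs are in the Appendix.

## 2. Notation

At visit $k=1,\ldots,K$, the outcome is $Y_k\in\{0,1\}$ and its response indicator is $R_k$. The record is $O_k=Y_k$ if $R_k=1$ and $O_k={?}$ otherwise. We write $Y_{i:j}=(Y_i,\ldots,Y_j)$, dropping indices outside $\{1,\ldots,K\}$, and likewise for other sequences. Probability tables are denoted by $f(\cdot)$. Throughout, $m\ge1$ and $K\ge2m+1$.

The *windows of length $w$* are the tables $f(O_{k:k+w-1})$, $k=1,\ldots,K$. The targets are the outcome distribution $f(Y_{1:K})$ and the parameter $\psi=\sum_kE[Y_k]$ analyzed by Lee et al. (2021).

## 3. Markov-Restricted Model

Fix real sensitivity parameters $\alpha=(\alpha_k)$ and put $\beta_k=\exp(\alpha_k)$. For $\omega>0$ and $y\in\{0,1\}$, let
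$$g_k(y\mid y;\omega)=\frac1{1+\beta_k^y\omega},\qquad g_k(?\mid y;\omega)=\frac{\beta_k^y\omega}{1+\beta_k^y\omega},\qquad g_k(1-y\mid y;\omega)=0 .$$
The strictly positive laws in the model of Lee et al. (2021) are those of the form
$$f(Y_{1:K},O_{1:K})=\prod_{k=1}^K p_k(Y_k\mid Y_{k+1:k+m})\;g_k\{O_k\mid Y_k;\ \omega_k(Y_{k-m:k-1},O_{k+1:k+m})\}.\tag{1}$$
Here the $p_k$ are positive conditional distributions and the $\omega_k$ are arbitrary positive functions. Their function $h_k$ is our $\log\omega_k$. We have written the outcome chain in reverse time, which does not change its order.

Let $\theta$ collect the free entries of all $p_k$ and $\omega_k$. It ranges over an open box $\Theta$. Put $\theta_k=(p_{k-m},\omega_k)$ for $k=1,\ldots,K+m$, omitting components that do not exist. We write $\theta_{<k}$ and $\theta_{\ge k}$ for the corresponding subvectors.

Windows of length $w$ *identify* a quantity *at $\theta$* if every $\theta'\in\Theta$ with the same windows gives that quantity the same value. "Almost every" refers to Lebesgue measure on $\Theta$, with $\alpha$ fixed. The competing value $\theta'$ is never restricted.

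All probabilities are rational functions of $\theta$. We repeatedly use the fact that a matrix of rational functions with full rank at one point has full rank almost everywhere.

## 4. Identification

Consider windows of length $m+1+d$, where $1\le d\le m$. Define the tables
$$S_k=f(Y_{k-m:k-1},O_{k:k+m-1}),\quad X_k=f(Y_{k-m:k-1},O_{k:k+m}),\quad F_k=f(Y_{k-m:k},O_{k+1:k+m}),$$
and the proxy matrices
$$G_k(r\mid y,a,b)=P(O_{k-d:k-1}=r\mid Y_{k-m:k-1}=y,\ O_k=a,\ O_{k+1:k+m-1}=b).$$
There is one such matrix for each $(a,b)$, with rows indexed by $r$ and columns by $y$. For $k\le K-m$, let $z$ denote the value of $O_{k+m}$, and put
$$(G_kX)(r,a,b,z)=\sum_yG_k(r\mid y,a,b)\,X(y,a,b,z).$$
We call $\theta$ *rigid at $k$* if, among the tables $X=X_k(\theta')$ with $\theta'\in\Theta$, the only solution of
$$\sum_zX=S_k(\theta),\qquad G_k(\theta)X=G_k(\theta)X_k(\theta)\tag{2}$$
is $X_k(\theta)$. Our first lemma (see Appendix) reduces identification to rigidity. Part (ii) is the imputation step used by Scharfstein et al. (2022) and Lee et al. (2021).

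**Lemma 1.**

*(i) $G_k$ depends only on $\theta_{<k}$, and $X_k$ only on $\theta_{\ge k}$. For $k\le K-m$, we have $G_kX_k=f(O_{k-d:k+m})$.*

*(ii) $X_k$ determines $\theta_k$ and $S_{k+1}$. Specifically, with $o$ the value of $O_{k+1:k+m}$ and $a\in\{0,1\}$,*
$$\omega_k(y,o)=\frac{X_k(y,?,o)}{X_k(y,0,o)+\beta_kX_k(y,1,o)},\qquad F_k(y,a,o)=X_k(y,a,o)\{1+\beta_k^a\omega_k(y,o)\}.\tag{3}$$

*(iii) If $\theta$ is rigid at every $k\le K-m$, then windows of length $m+1+d$ identify the whole parameter at $\theta$.*

Rigidity holds whenever all the matrices $G_k$ have full column rank. If $d=m$, or if $k\le d+1$, their fully observed rows form a positive diagonal matrix. The case $d=m$ gives our first result.

**Theorem 1.** *For every $\alpha$, windows of length $2m+1$ identify the whole parameter at every $\theta\in\Theta$.*

To go further, we show that $G_k$ can separate almost as many columns as it has rows. Let $k>d$, and write $Y_{k-m:k-1}=(u,y_1,\ldots,y_d)$, where $u$ holds the outcomes that precede the window. Number the visits $k-d,\ldots,k-1$ locally as $1,\ldots,d$. Call their mechanism *simple* if each $\omega_j$ depends only on $(u,y_{1:j-1},r_{j+1:d})$. The proxy matrix is then
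$$G(r\mid u,y_{1:d})=\prod_{j=1}^dg_j\{r_j\mid y_j;\omega_j(u,y_{1:j-1},r_{j+1:d})\}.$$
Model (1) permits every simple mechanism. Since $d\le m$, it even permits a different one for each value of $O_k$. Define
$$c(d)=\sum_{\ell=0}^{d-1}2^{\ell+1}\lfloor(3/2)^\ell\rfloor .$$
The next two lemmas are proved in the Appendix.

**Lemma 2.** *Let $U_0$ be a set of values of $u$ with $|U_0|2^d\le c(d)$. Let $\Pi$ be the matrix that selects the coordinates in $U_0\times\{0,1\}^d$. There are simple mechanisms and matrices $L$ for which $LG$ is arbitrarily close to $\Pi$. If $d\ge2$ and $s^*\in\{0,1\}^{d-1}$ is given, $L$ can be chosen to make no use of the rows $(0,s^*)$, $(1,s^*)$ and $(?,s^*)$ of $G$.*

Let $d_m$ be the least integer $d$ with $3^d>2^{m-1}$, so that $w_m=m+1+d_m$.

**Lemma 3.** *For every $m\ne4$, we have $c(d_m)\ge2^{m-1}$. For every $m\ge2$, we have $c(d_m+1)\ge2^m$.*

Applying Lemma 2 with all values of $u$, we find that
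$$2^{\min(m,k-1)}\le c(d)\quad\Longrightarrow\quad\text{the matrices }G_k\text{ have full column rank at almost every }\theta.\tag{4}$$
This is enough when $d=d_m+1$. When $d=d_m$, the matrices can have nearly twice as many columns as rows. The Markov restrictions on $X_k$ make up the difference (see Appendix).

**Lemma 4.** *Suppose that $2\le d\le m-1$, $c(d)\ge2^{m-1}$ and $m+1\le k\le K-m$. Then almost every $\theta$ is rigid at $k$.*

**Theorem 2.** *Fix any $\alpha$ and any $K\ge2m+1$.*

*(a) If $m\notin\{2,4\}$, windows of length $w_m$ identify the whole parameter at almost every $\theta$.*

*(b) For every $m\ge2$, windows of length $w_m+1$ identify the whole parameter at almost every $\theta$. It is recovered by alternately solving the linear system $G_kX_k=f(O_{k-d:k+m})$, with $d=d_m+1$, and applying (3).*

*Proof.* Part (b) follows from (4) and Lemmas 1 and 3. In part (a), the case $m=1$ is Theorem 1. For $m\ge3$ we have $2\le d_m\le m-1$. By Lemma 3, statement (4) gives rigidity for $k\le m$, and Lemma 4 gives it for $m<k\le K-m$. Now apply Lemma 1(iii). ∎

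## 5. Lower Bounds

We first show that Theorem 1 cannot be improved. Under the benchmark assumption $\alpha=0$, it does not even help to tabulate non-consecutive visits. The examples are constructed in the Appendix.

**Theorem 3.**

*(a) For every $\alpha$, there are $\theta,\theta'\in\Theta$ with the same windows of length $2m$ whose values of $\psi$ differ by $\max\{1,\,m\lfloor K/(3m)\rfloor\}/10$.*

*(b) For $\alpha=0$, there are $\theta,\theta'\in\Theta$ whose values of $\psi$ differ by $1/10$ and whose observed data distributions agree on every set of at most $2m$ visits.*

Below $w_m$, failure is no longer confined to special laws. Let $d=d_m-1$, so that $3^d\le2^{m-1}$. Let $T_k$ be the part of the table $f(O_{k:k+m+d})$ in which $O_k\in\{0,1\}$. The next lemma (see Appendix) shows that the mechanism at visit $k$ can absorb any small change in $T_k$.

**Lemma 5.** *For $m+1\le k\le K$, the Jacobian $\partial T_k/\partial\omega_k$ has full row rank at almost every $\theta$.*

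**Theorem 4.** *Let $w<w_m$.*

*(a) For every $\alpha$ there is a set $J$ of at most $m6^m$ visits with the following property. For almost every $\theta$ and each $j\notin J$, every neighborhood of $\theta$ contains a parameter with the same windows of length $w$ and a different value of $E[Y_j]$.*

*(b) If $\alpha=0$ and $K>m6^m$, the same conclusion holds for $\psi$.*

*Proof.* It suffices to take $w=w_m-1=m+1+d$. The cells of the $k$th window with $O_k={?}$ follow by subtraction from $T_k$ and a margin of the next window. Hence the windows and $T=(T_1,\ldots,T_K)$ are affine functions of each other.

The table $T_k$ does not involve $\omega_j$ for $j<k$. The Jacobian of $(T_{m+1},\ldots,T_K)$ with respect to $(\omega_{m+1},\ldots,\omega_K)$ is therefore block triangular. By Lemma 5 it has full row rank almost everywhere.

The mean $\mu_j=E[Y_j]$ involves only $p_j,\ldots,p_K$, and its derivative in $p_j$ is nonzero. Thus the gradients of $\mu_1,\ldots,\mu_K$ and of the entries of $T_{m+1},\ldots,T_K$ are together linearly independent almost everywhere.

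Let $J$ be the set of $j$ for which $\nabla\mu_j$ lies in the row space of $\nabla T$ over the field of rational functions of $\theta$. By the independence just shown, $|J|$ is at most the number of entries of $T_1,\ldots,T_m$. This number is $2m3^{m+d}\le m6^m$.

Now take $j\notin J$. Near almost every $\theta$, the map $T$ has constant rank, and adjoining $\mu_j$ raises that rank. The level set of $T$ through $\theta$ is then locally a manifold along which $\mu_j$ has nonzero derivative. This proves (a).

For (b), choose $j\notin J$. When $\alpha=0$, exchanging the labels 0 and 1 at visit $j$ is an affine bijection of $\Theta$. It permutes the cells of each window and changes $\psi$ to $\psi+1-2\mu_j$. If $\nabla\psi$ lay in the row space of $\nabla T$, then so would $\nabla\psi-2\nabla\mu_j$, contradicting $j\notin J$. The level set argument therefore applies to $\psi$. ∎

Together, the four theorems give the thresholds.

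**Corollary 1.** *Fix any sequence of sensitivity parameters, and consider window lengths that identify $f(Y_{1:K})$ for all $K\ge2m+1$.*

*(a) The shortest length that does so at every $\theta\in\Theta$ is $2m+1$.*

*(b) The shortest length that does so at almost every $\theta\in\Theta$ is $w_m$ if $m\notin\{2,4\}$. It is $w_m$ or $w_m+1$ if $m\in\{2,4\}$.*

## 6. Comparison of Window Lengths

Table 1 covers all the orders allowed in the CTN-0044 trial analyzed by Lee et al. (2021), which had $K=24$ visits.

**Table 1.** Window lengths that identify the outcome distribution for all $K\ge2m+1$.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Lee et al. (2021) | 4 | 6 | 8 | 10 | 12 | 14 | 16 | 18 | 20 | 22 | 24 |
| Shortest, every law | 3 | 5 | 7 | 9 | 11 | 13 | 15 | 17 | 19 | 21 | 23 |
| Shortest, almost every law | 3 | 4 or 5 | 6 | 7 or 8 | 9 | 11 | 12 | 14 | 16 | 17 | 19 |

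A window of length $w_m$ has between $1.5\cdot6^m$ and $4.5\cdot6^m$ cells. A window of length $2m+2$ has $9^{m+1}$. We make no claim about running time, since the formula of Lee et al. reads only part of each window.

Theorem 4 is informative only when $K>m6^m$. For shorter trials, a dimension count gives a bound for the whole parameter. Identifying it almost everywhere with $w\le2m+1$ requires $(K-w+1)3^w\ge(K-2m)6^m$. Hence $w\ge m\log_36-\log_3(2m+1)$. For the whole parameter, the leading constant $\log_36$ in Theorem 2 is thus optimal at every $K$.

## 7. Discussion

We have found the shortest window that identifies every positive law of the Markov-restricted model. Apart from two orders, we have also found the shortest window that identifies almost every law for all $K$. The saving in the second case comes from the dependence of missingness on earlier outcomes.

These results concern identification, and we prove nothing about precision. When missingness depends only weakly on earlier outcomes, the matrices $G_k$ with $d<m$ are close to rank deficient. Short windows may then give unstable estimates.

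Three questions remain. For $m=2$ and $m=4$, where $3^{d_m}-2^{m-1}=1$, our bounds differ by one visit. Theorem 2(a) establishes uniqueness but does not provide an efficient way to solve its nonlinear equations. Finally, we have not proved the almost-everywhere lower bound for $\psi$ when $\alpha\ne0$ or $K\le m6^m$.

## Appendix

### A.1 Proof of Lemma 1

(i) In (1), the factors $p_j$ with $j<k-m$ and $g_j$ with $j<k$ form the conditional law of $(Y_{1:k-m-1},O_{1:k-1})$ given the other variables. They involve those other variables only through $(Y_{k-m:k-1},O_{k:k+m-1})$. The remaining factors form the law of $(Y_{k-m:K},O_{k:K})$. All the claims in (i) follow.

(ii) By (1), $X_k(y,\cdot,o)$ is obtained by applying the kernel $g_k\{\cdot\mid\cdot\,;\omega_k(y,o)\}$ to $F_k(y,\cdot,o)$. Solving these equations gives (3). Both $p_{k-m}$ and $S_{k+1}$ are functions of $F_k$.

(iii) Let $\theta'$ have the same windows as $\theta$. Then $S_1$ is the same for both. Suppose that $\theta_{<k}$ and $S_k$ are the same. If $k\le K-m$, part (i) and rigidity show that $X_k$ is the same. If $k>K-m$, this holds because $X_k=S_k$. Part (ii) then advances the induction. Finally, $S_{K+1}=f(Y_{K-m+1:K})$ determines the remaining $p_j$. ∎

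### A.2 Proof of Lemma 2

*Step 1: disjoint bases.* Let $H$ be a $3\times2$ matrix with pairwise linearly independent rows. Any two such matrices differ only by row scalings and an invertible change of columns. So the sets of rows that form a basis of the tensor power $H^{\otimes\ell}$ are unchanged if any factor is replaced by another such matrix. In particular, this family of sets is invariant under permuting the symbols $0,1,?$ in any coordinate.

We use the following theorem of Edmonds (1965). A finite family $E$ of vectors of rank $\rho$ contains $n$ disjoint bases if and only if $|E\setminus E'|\ge n(\rho-\operatorname{rank}E')$ for all $E'\subseteq E$.

Take $E=\{0,1,?\}^\ell$, indexing the rows of $H^{\otimes\ell}$. Choosing two symbols at random in each coordinate gives a random basis $B$ that contains each row with probability $(2/3)^\ell$. We always have $\rho-\operatorname{rank}E'\le|B\setminus E'|$. Taking expectations gives
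$$\rho-\operatorname{rank}E'\le(2/3)^\ell\,|E\setminus E'|.$$
Hence there are $\lfloor(3/2)^\ell\rfloor$ disjoint bases. If $\ell\ge1$, they leave at least one row unused, because $3^\ell$ is odd. By the symmetry above, any prescribed row can be left unused.

*Step 2: tiles.* A *tile of level $i$* is a set of columns $\{\sigma\}\times\{0,1\}^{d-i+1}$, where $\sigma=(u,y_{1:i-1})$ is called its root. Partition $U_0\times\{0,1\}^d$ greedily. For $i=1,\ldots,d$ in turn, take as many level-$i$ tiles from the uncovered part as possible, up to $\lfloor(3/2)^{d-i}\rfloor$. At each stage the uncovered part is a union of tiles of the next level. The total capacity is $c(d)$, so every column of $U_0\times\{0,1\}^d$ is covered.

By Step 1, we can assign disjoint bases $B_\sigma\subseteq\{0,1,?\}^{d-i}$ to the roots of the chosen level-$i$ tiles.

*Step 3: the mechanism.* Let $\varepsilon_1,\ldots,\varepsilon_d\in(0,1)$. Set $\omega_i(\sigma,s)=1$ if $\sigma$ is a chosen root of level $i$ and $s\in B_\sigma$. Set $\omega_i(\sigma,s)=1/\varepsilon_i$ otherwise.

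Fix a chosen root $\sigma$ of level $i$ and a value $y_i\in\{0,1\}$. Consider the rows
$$r=(?,\ldots,?,\,y_i,\,s),\qquad s\in B_\sigma,\tag{5}$$
and the columns $(\sigma,y_i,y_{i+1:d})$. The tiles are disjoint, so no proper prefix or extension of $\sigma$ is a chosen root. On this square block, $G$ therefore equals
$$\Big\{g_i(y_i\mid y_i;1)\prod_{j<i}g_j(?\mid y_j;1/\varepsilon_j)\Big\}\prod_{j>i}g_j(r_j\mid y_j;1/\varepsilon_j).$$
The factor in braces is constant on the block, and is bounded below in terms of the $\beta_j$ alone. Each matrix $g_j(\cdot\mid\cdot\,;1/\varepsilon_j)$ has pairwise independent rows. By Step 1 the block is invertible. Its inverse is bounded in terms of the $\beta_j$ and $\varepsilon_{i+1},\ldots,\varepsilon_d$.

Now consider the rows (5) in any other column. The entry is zero if the column has a different value of $y_i$. If the column has a prefix $\sigma'\ne\sigma$, then $\omega_i(\sigma',s)=1/\varepsilon_i$, because the bases are disjoint. The entry is then at most $\varepsilon_i\max(1,1/\beta_i)$.

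Let $L$ apply the inverse of each square block to its rows (5). Choose $\varepsilon_d$ small, then $\varepsilon_{d-1}$ sufficiently small given $\varepsilon_d$, and so on. This makes $LG$ as close to $\Pi$ as desired.

*Step 4: avoiding three rows.* The rows $(0,s^*)$ and $(1,s^*)$ can occur in (5) only at level 1, and $(?,s^*)$ only at level 2. If $d\ge3$, the suffixes at both levels have positive length, so Step 1 lets us leave these rows unused. If $d=2$, the same argument applies at level 1. In that case $c(2)=6$ forces $|U_0|\le1$, and no level-2 tile is chosen. ∎

### A.3 Proof of Lemma 3

Put $n=m-1$. For $m\ge2$ we have $d_m\le n$, so $2^{n-d_m}$ is an integer smaller than $(3/2)^{d_m}$. The last term of $c(d_m+1)$ is therefore at least $2^{d_m+1}2^{n-d_m}=2^m$. This proves the second claim.

For the first claim, $n\le19$ corresponds to $d_m\le12$. Let $P(d)$ be the largest power of two below $3^d$.

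| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $c(d)$ | 2 | 6 | 22 | 70 | 230 | 678 | 2086 | 6438 | 19238 | 58150 | 174886 | 527142 |
| $P(d)$ | 2 | 8 | 16 | 64 | 128 | 512 | 2048 | 4096 | 16384 | 32768 | 131072 | 524288 |

The only failure of $2^n\le c(d_m)$ in this range is $2^n=8$, that is, $m=4$.

For $n\ge20$, write $d=d_m$. The inequality $\lfloor t\rfloor>t-1$ gives $c(d)>3^d-2^{d+1}$. So it suffices to show that $3^d-2^n\ge2^{d+1}$.

Ellison (1971) proved that $|2^n-3^d|>2^ne^{-n/10}$ for all positive integers $d$ and all $n\ge12$ other than $13,14,16,19,27$; see also Waldschmidt (2009, §2.2.2). Since $d\le0.631n+1$,
$$2^{d+1}\le2^{0.631n+2}<2^{0.855n}<2^ne^{-n/10}.$$
This settles every $n\ge20$ except $n=27$. There $d=18$, and $3^{18}-2^{27}>2^{19}$. ∎

### A.4 Proof of Lemma 4

Write $Y_{k-m:k-1}=(v,x)$, where $v=Y_{k-m}$ and $x\in\{0,1\}^{m-1}$. We drop the subscript $k$ from $X_k$, $F_k$, $G_k$ and $\beta_k$. By (3), $F$ is a rational function of $X$. By (1), for $a\in\{0,1\}$,
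$$\frac{F(1,x,a,b,z)}{F(0,x,a,b,z)}=\frac{p_{k-m}(1\mid x,a)}{p_{k-m}(0\mid x,a)}\quad\text{does not depend on }(b,z).\tag{6}$$

Fix $s^*\in\{0,1\}^{d-1}$. Let $G^-$ be $G$ with the three rows $(\cdot,s^*)$ replaced by their sum. Steps 1–3 show that (2), with $G^-$ in place of $G$, has finitely many solutions for almost every $\theta$. Step 4 uses the three rows to exclude the false solutions.

*Step 1: an injective linear system.* Let $h$ be a perturbation of $X$. Consider these linear conditions on $h$:

- **(L1)** $\sum_zh(v,x,a,b,z)=0$ for all $v,x,a,b$.
- **(L2)** $h(v,x,a,b,z)=0$ whenever $(v,a)$ is $(0,0)$, $(1,1)$ or $(0,?)$.
- **(L3)** $\sum_{v,x}h(v,x,0,b,z)=0$ for all $b,z$.
- **(L4)** For $a\in\{0,1\}$, the derivative along $h$ of the logarithm of the left side of (6) is a number $\kappa_a(x)$ that does not depend on $(b,z)$.

We construct a table $X$ in the model at which these conditions force $h=0$.

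Fix all of $\theta_{\ge k}$ except $\omega_k$, with $p_{k-m}(1\mid x,0)\ne p_{k-m}(1\mid x,1)$ for every $x$. This fixes $F$. Take $\omega_k=1/(\varepsilon\lambda)$, where $\lambda(v,x,b,z)>0$ will be chosen below. Suppressing $(x,b,z)$, define
$$e_v=\frac{F(v,1)}{F(v,0)+F(v,1)},\quad A=\lambda(1)F(1,0),\quad B=\lambda(0)F(0,1),$$
$$C=F(1,0)+F(1,1),\quad D=(e_1-e_0)C.$$
Our choice of $p_{k-m}$ makes every entry of $D$ nonzero. The arrays $A$ and $B$ can be given any positive values through $\lambda$.

Under (L2), the remaining unknowns are
$$\xi=\frac{h(1,0)}{X(1,0)},\qquad\eta=\frac{h(0,1)}{X(0,1)},\qquad\zeta=\frac{h(1,?)}{X(1,?)}.$$
Put $\hat h=h/X$. By (3), the derivative of $\log F(v,a)$ along $h$ is
$$\hat h(v,a)+\frac{\beta^a\omega_k}{1+\beta^a\omega_k}\Big\{\hat h(v,?)-\frac{X(v,0)\hat h(v,0)+\beta X(v,1)\hat h(v,1)}{X(v,0)+\beta X(v,1)}\Big\}.$$
As $\varepsilon\to0$, we have $X(v,?)\to F(v,0)+F(v,1)$, and $X(v,a)/\varepsilon\to\lambda(v)F(v,a)\beta^{-a}$ for $a\in\{0,1\}$. The derivative therefore tends to
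$$\hat h(v,a)+\hat h(v,?)-(1-e_v)\hat h(v,0)-e_v\hat h(v,1).$$
After rescaling the equations, (L4), (L1) and (L3) converge respectively to
$$\kappa_0=\zeta+e_1\xi+e_0\eta,\qquad\kappa_0-\kappa_1=\xi+\eta,\tag{7}$$
$$\sum_zA\xi=\sum_zB\eta=\sum_zC\zeta=0,\tag{8}$$
$$\sum_xA\xi=0.\tag{9}$$

For each $(x,b)$, regard these arrays as vectors in $\mathbb R^3$ indexed by $z$. Choose positive vectors $A^\circ$ and $B$ such that $A^\circ,B,D$ are linearly independent. Recall that $b$ ranges over $\{0,1,?\}^{m-1}$, which contains every value of $x$. Set $A=A^\circ$ when $b=x$ and $A=\tau A^\circ$ otherwise.

For $\tau>0$, condition (8) is equivalent to the same condition with $A^\circ$ in place of $A$. As $\tau\to0$, the equations (9) with $b\in\{0,1\}^{m-1}$ converge to the requirement that $\xi=0$ whenever $b=x$.

This limiting system has only the zero solution. To see this, first take $b=x$, so that $\xi=0$. By (7), $\eta$ equals the constant $\kappa_0-\kappa_1$, which vanishes by (8). Then $\zeta$ equals the constant $\kappa_0$, which also vanishes by (8). So $\kappa_0(x)=\kappa_1(x)=0$ for every $x$.

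For general $b$, (7) now gives $\eta=-\xi$ and $\zeta=-(e_1-e_0)\xi$. By (8), $\xi$ is orthogonal to $A^\circ$, $B$ and $D$. Hence $\xi=\eta=\zeta=0$.

Injectivity of a linear system is preserved under small changes of its coefficients. We can therefore fix a small $\tau>0$, and then a small $\varepsilon>0$, so that (L1)–(L4) force $h=0$. Call the resulting table $X^\circ$.

*Step 2: a choice of $G$.* Since $d\le m-1$, the outcome $v$ is part of $u$. The columns with a given value of $v$ thus have the form $U_0\times\{0,1\}^d$, and there are $2^{m-1}\le c(d)$ of them.

For each $a\in\{0,1,?\}$, let $\Pi_a$ select the columns named in (L2). Use Lemma 2 to choose a simple mechanism, applied when $O_k=a$, with proxy matrix $G_a$. Choose it together with $L_a$ so that $L_aG_a$ is close to $\Pi_a$ and $L_a$ avoids the rows $(\cdot,s^*)$.

Then $G^-h=0$ implies $L_aG_a\,h(\cdot,\cdot,a,b,z)=0$, which is an arbitrarily small perturbation of (L2). It also implies (L3), because the columns of $G^-$ sum to one. Hence there is a value $\theta^\circ_{<k}$ for which (L1), (L4) and $G^-h=0$ force $h=0$ at $X^\circ$.

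*Step 3: finitely many solutions.* Let $\mathcal V$ be the complex Zariski closure of $\{X_k(\theta):\theta\in\Theta\}$. It is irreducible, because it has a rational parameterization. Consider the map
$$\Phi(X,\theta_{<k})=\Big(\sum_zX,\ G^-X,\ \theta_{<k}\Big),$$
where $X\in\mathcal V$ and $\theta_{<k}$ is complex and avoids the poles of $G^-$. The rational identities (6) hold on $\mathcal V$ near $X^\circ$, and their linearization is (L4). By Step 2 and the inverse function theorem, $(X^\circ,\theta^\circ_{<k})$ is an isolated point of its fiber under $\Phi$.

We use the theorem on the dimension of fibers (Shafarevich, 2013, Chapter 1, §6.3). For a dominant morphism of irreducible varieties, every component of a nonempty fiber has dimension at least the difference of the dimensions of the two varieties. Equality holds over a nonempty Zariski open subset of the target.

We take the target to be the closure of the image of $\Phi$. The isolated point shows that the difference of dimensions is zero. So, for almost every $\theta$, only finitely many tables $X'\in\mathcal V$ satisfy
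$$\sum_zX'=\sum_zX,\qquad G^-X'=G^-X.\tag{10}$$

*Step 4: uniqueness.* Let $\phi$ consist of the entries of $\omega_{k-d}$ whose argument has $O_{k-d+1:k-1}=s^*$. Neither $X$ nor $G^-$ depends on $\phi$. By Fubini's theorem, for almost every value of the other parameters, the solution set of (10) is finite and does not depend on $\phi$.

Let $X'$ be one of these solutions and put $h=X'-X$. Write the outcomes as $(u,y_1,y_{2:d})$. Suppose that $h(u^\circ,y_1,s^*,a,b,z)\ne0$ for some $u^\circ,y_1,a,b,z$. The entry of $Gh$ in the fully observed row $(y_1,s^*)$ is
$$\sum_uG\{(y_1,s^*)\mid u,y_1,s^*,a,b\}\;h(u,y_1,s^*,a,b,z).$$
This rational function of $\phi$ is not identically zero. Indeed, set the entries of $\phi$ to 1 when $u=u^\circ$ and let the others tend to infinity. Only the nonzero term $u=u^\circ$ survives.

There are finitely many $X'$ to consider. Hence, for almost every $\theta$, every table of the model that solves (2) agrees with $X$ on all cells with $y_{2:d}=s^*$. Applying this to each of the $2^{d-1}$ choices of $s^*$ proves rigidity. ∎

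### A.5 Proof of Theorem 3

*A three-variable example.* Let $A,Y,B$ be binary, with $A$ and $B$ independent and identically distributed given $Y$. Define two laws $F$ and $F'$ as follows. The last three columns give the odds of $Y=1$ given $(A,B)$.

| | $P(Y=1)$ | $P(A=1\mid Y=1)$ | $P(A=1\mid Y=0)$ | $A=B=1$ | $A\ne B$ | $A=B=0$ |
|---|---|---|---|---|---|---|
| $F$ | $1/2$ | $2/3$ | $1/3$ | $4$ | $1$ | $1/4$ |
| $F'$ | $3/5$ | $3/4$ | $1/8$ | $54$ | $18/7$ | $6/49$ |

Under both laws, $A$ and $B$ have mean $1/2$. Put $\chi=(-1)^{A+B}$. The $(A,B)$ table of $F$ minus that of $F'$ is $\chi\Delta$, where $\Delta=5/18-11/32<0$.

Let $(\gamma_0,\gamma_1)=(1,3)$. For fixed $(A,B)$, regard $F$ and $F'$ as vectors in $\mathbb R^2$ indexed by the value $a$ of $Y$. If $A=B$, the slope of $F$ lies strictly between the slopes of $F'$ and $\gamma$. If $A\ne B$, the slope of $F'$ lies strictly between the slopes of $F$ and $\gamma$. In either case there are $\lambda,\lambda'>0$ with $\lambda F-\lambda'F'=\chi\gamma$.

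Fix $\beta>0$. The vectors $F$ and $F'$ are not parallel. By the implicit function theorem, the equations
$$\frac{\lambda F_a}{1+\varepsilon\lambda\beta^{-a}}-\frac{\lambda'F'_a}{1+\varepsilon\lambda'\beta^{-a}}=\chi\gamma_a,\qquad a=0,1,$$
have a positive solution $(\lambda,\lambda')$ in each of the four cells for all small $\varepsilon>0$.

Generate a record $O$ of $Y$ with tilt $\beta$, using $\omega(A,B)=1/(\varepsilon\lambda)$ under $F$ and $\omega(A,B)=1/(\varepsilon\lambda')$ under $F'$. The two laws of $(A,O,B)$ then differ by
$$(-1)^{A+B}q(O),\qquad q(0)=\varepsilon,\quad q(1)=3\varepsilon/\beta,\quad q(?)=\Delta-q(0)-q(1)<0.\tag{11}$$
In particular, they have the same $(A,O)$ table and the same $(O,B)$ table.

*Part (a).* Take three visits $k-m,k,k+m$, and use the example with $\beta=\beta_k$. Set $Y_{k-m}=A$, $Y_k=Y$ and $O_k=O$, and let $\omega_{k-m}=1$. Let $O_{k+m}={?}$ when $B=0$, and let $O_{k+m}$ be an independent fair coin when $B=1$.

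Formula (3), applied to this conditional law of $O_{k+m}$ given $Y_k$, supplies a positive transition from $Y_k$ to $Y_{k+m}$ and a function $\omega_{k+m}(Y_k)$ that produce it. Under both laws,
$$E[Y_{k-m}]=\frac12,\qquad E[Y_{k+m}]=\frac14+\frac{\beta_{k+m}}{2(1+\beta_{k+m})}.$$
The values of $E[Y_k]$ differ by $1/10$. A window of length $2m$ cannot contain both $k-m$ and $k+m$, so by (11) it does not distinguish the two laws.

There is always room for one such triple, and each block of $3m$ visits holds $m$ disjoint triples. Make the triples independent, and give the remaining visits a common independent law. Both resulting laws have the form (1), and their values of $\psi$ differ by the stated amount.

*Part (b).* Use the example with $\beta=1$, and build each law as follows.

- $Y_1,\ldots,Y_m$ are independent fair coins, and $A$ is their parity.
- $Y_{m+1}=Y$ is drawn from its conditional law given $A$.
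- $R_{m+3},\ldots,R_{2m+1}$ are independent fair coins. Given these and $Y$, the indicator $R_{m+2}$ is drawn so that the parity $B$ of $R_{m+2:2m+1}$ has the required law given $Y$.
- $O_{m+1}=O$ is generated from $(A,Y,B)$ as in the example.
- $P(R_1=1\mid O_{m+1}=a)=\rho(a)$, where $0<\rho(a)<1$ and $\sum_a\rho(a)q(a)=0$. Such a $\rho$ exists because $q$ takes both signs. The same $\rho$ is used for both laws.
- All other outcomes and response indicators are independent fair coins.

Both laws have the form (1), and their values of $\psi$ differ by $1/10$. By (11), their tables for $(Y_{1:m},O_{m+1},R_{m+2:2m+1})$ differ by
$$4^{-(m-1)}(-1)^{Y_1+\cdots+Y_m+R_{m+2}+\cdots+R_{2m+1}}\,q(O_{m+1}).$$

A set of at most $2m$ visits omits some visit $j\le2m+1$. If $j\le m$, summing over $Y_j$ cancels the difference. If $j\ge m+2$, summing over $R_j$ cancels it. If $j=m+1$, the cells with $R_1=0$ cancel on summing over the unrecorded $Y_1$, and the cells with $R_1=1$ cancel because $\sum_a\rho(a)q(a)=0$. ∎

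### A.6 Proof of Lemma 5

Write $Y_{k-m:k}=(v,x,a)$, with $x_j=Y_{k-m+j}$ for $1\le j\le m-1$. Let $o$ be the value of $O_{k+1:k+m}$ and $t$ the value of $O_{k+m+1:k+m+d}$. The length $d'$ of $t$ is at most $d$, so $3^{d'}\le2^{m-1}$. By (1),
$$T_k(a,o,t)=\sum_{v,x}\frac{p_{k-m}(v\mid x,a)}{1+\beta_k^a\omega_k(v,x,o)}\,M_{a,o}(x,t),$$
where $M_{a,o}(x,t)$ is the joint probability of $(x,a,o,t)$ and does not involve $\omega_k$. The Jacobian is block diagonal in $o$, so we fix $o$.

For each $x$, the $2\times2$ matrix with $(a,v)$ entry
$$p_{k-m}(v\mid x,a)\,\beta_k^a\,\{1+\beta_k^a\omega_k(v,x,o)\}^{-2}$$
is nonsingular almost everywhere. To check this, take $\omega_k$ constant and $p_{k-m}(\cdot\mid x,0)\ne p_{k-m}(\cdot\mid x,1)$. Thus, to first order, $\omega_k$ can vary the coefficients of all the $M_{a,o}(x,\cdot)$ independently. It remains to show that each $2^{m-1}\times3^{d'}$ matrix $M_{a,o}$ has rank $3^{d'}$ at some parameter value. This is clear if $d'=0$, so assume $d'\ge1$.

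Let the outcomes be independent fair coins. For $1\le j\le d'$, let $\omega_{k+j}$ depend only on $(x_{j:m-1},t_{1:j})$. These are among its permitted arguments. Let all the other $\omega_i$ be constant. Up to positive column scalings,
$$M_{a,o}(x,t)=\prod_{j=1}^{d'}\varphi_j(x_{j:m-1},t_{1:j}),\qquad\varphi_j=\tfrac12\sum_{y=0}^1g_{k+j}(o_j\mid y;\omega_{k+j}).$$
Each value of $\varphi_j$ can be chosen freely in $(0,1/2)$. After rescaling, the $\varphi_j$ can therefore approximate arbitrary indicator functions. It suffices to find indicators whose product has full column rank.

We construct nested sets $N(t_{1:j})\subseteq\{0,1\}^{m-1}$ of size $3^{d'-j}$ whose elements have distinct tails $x_{j+1:m-1}$. For $j=0$, take any set of size $3^{d'}$.

Given $N(t_{1:j-1})$, at most two of its elements share a tail $x_{j+1:m-1}$, because their tails $x_{j:m-1}$ are distinct. List the elements so that such pairs are adjacent, and label them cyclically with $t_j=0,1,?$. The three label classes have equal size, and none contains both members of a pair. These classes are the sets $N(t_{1:j})$.

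Let $\varphi_j$ indicate that $x_{j:m-1}$ is the corresponding tail of an element of $N(t_{1:j})$. Within $N(t_{1:j-1})$, this tail determines the element. By induction, $\varphi_1\cdots\varphi_j$ is the indicator of $N(t_{1:j})$. The sets $N(t_{1:d'})$ are distinct singletons, so the columns of the product are distinct unit vectors. ∎
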